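\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\rev}{\rho_{\mathrm{rev}}}

\begin{document}

\title{The Aggregate Sweep Ratio Without Karamata's Theorem: Adjacent Layers, Integer Dilations, and a Tangency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A patching sweep intervenes on each layer of a network in turn, and a reactive engine recomputes only the layers after the intervention. Khemais showed that when the layer weights vary regularly with index $q\ge0$, the resulting speedup tends to $(q+2)/(q+1)$, or to $q+2$ if the layers are reversed. That proof rests on Karamata's summation theorem. We give a half-page proof, valid for all $q>-1$, that quotes no result about regular variation. First, adjacent layers have asymptotically equal weights. Second, multiplying the depth by an integer $k$ therefore multiplies the total weight by about $k^{q+1}$ and the sweep cost by about $k^{q+2}$. Third, an elementary inequality between these two sums forces the speedup to tend to the quotient of the exponents. The reversed case follows from an exact identity. Neither sum is ever evaluated, and the last two steps apply even to some profiles for which Karamata's estimate is false.
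\end{abstract}

\section{Introduction}

In an activation-patching sweep one alters a site of a network, reads the output, undoes the change, and repeats at the next site. An engine that keeps valid intermediate values pays only for what lies downstream of each site. The main theorem of Khemais \cite[Theorem~2]{khemais} determines the total saving for a deep layered network whose $j$-th layer has weight $w_j\sim\ell(j)j^q$, with $\ell$ slowly varying.

The proof in \cite{khemais} begins by quoting Karamata's estimate
\begin{equation}
\label{eq:karamata}
w_1+\dots+w_L\;\sim\;\frac{L\,w_L}{q+1},
\end{equation}
and the difficulty of the theorem lies in that citation. Slow variation is a statement about one fixed scale factor at a time, whereas \eqref{eq:karamata} compares the last weight with all the earlier ones together.

Is such a comparison needed? The speedup is a quotient of two sums, and we show that it is enough to compare each sum \emph{with itself} at a multiple of the depth.

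\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof from the definitions.} We obtain both limits, for every slowly varying $\ell$ and every $q>-1$, using only bounded convergence and the summation of equivalent sequences (Theorem~\ref{thm:main}). The per-site remainders allowed in \cite{khemais} are covered by Corollary~\ref{cor:remainders}.
\item \textbf{The scope of the argument.} Two examples, not used in the proof, show that it does not pass through \eqref{eq:karamata} implicitly (Proposition~\ref{prop:weaker}) and that the customary measurability of $\ell$ is indispensable (Proposition~\ref{prop:measurable}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Sweep ratios.} In \cite{khemais}, estimate \eqref{eq:karamata} is applied at each relative depth, the results are added by a Riemann-sum approximation, and the calculation is repeated for the reversed profile. The sequel \cite{ceiling} recalls the theorem without a new proof and studies a different sweep, in which every node is a site.

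\paragraph{Karamata's theorem.} The shortest derivation we know from existing results exchanges the order of summation, as in \eqref{eq:cost} below, and applies Karamata's theorem \cite{karamata,bs} to both $w_j$ and $jw_j$. This again leaves the work in the citation. A standard proof of \eqref{eq:karamata} establishes the uniform convergence theorem, deduces Potter's bounds, integrates under those bounds, and passes from integrals to sums \cite[\S\S1.2, 1.5, 1.9]{bgt}. Another route first shows that the integral of a regularly varying function is regularly varying, and then recovers its ratio to the integrand; see \cite[\S VIII.9]{feller} and \cite{dehaan}. It also needs a passage between sequences and functions. The proof below needs no uniformity in the scale factor, no Potter bounds, no approximation of sums by integrals, and no comparison of a sum with its last term.

\paragraph{Borrowed ideas.} The conclusion of our Step~1 is classical \cite{bs,bgt}. Its proof is an integrated form of the idea, used by Csisz\'ar and Erd\H{o}s \cite{ce} for uniform convergence, of comparing two values of $\ell$ through a common third point. Step~2 is a discrete version of the first half of the second route above. Step~3 is related to the difference-quotient argument for the monotone density theorem \cite[Theorem~1.7.2]{bgt}. Our contribution is the combination: we dilate both sums by integers and read off their ratio from one inequality between them.

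\section{Preliminaries}
\label{sec:prelim}

We write $x_n\sim y_n$ when $x_n/y_n\to1$.

\begin{definition}[Slow variation]
\label{def:slow}
A measurable function $\ell:(0,\infty)\to(0,\infty)$ is \emph{slowly varying} if $\ell(cx)/\ell(x)\to1$ as $x\to\infty$ for each fixed $c>0$.
\end{definition}

This is the standard definition \cite{bgt}. A function given only for large $x$ may be extended by the value $1$. We use two facts from elementary analysis.

\paragraph{Bounded convergence.} If measurable functions $g_n:(0,1)\to[0,1]$ tend pointwise to $0$, then $\int_0^1g_n\to0$.

\paragraph{Summing equivalents (Stolz--Ces\`aro).} If $x_n,y_n\ge0$, $x_n\sim y_n$ and $\sum y_n=\infty$, then $\sum_{n\le L}x_n\sim\sum_{n\le L}y_n$. Indeed, for each $\varepsilon>0$ the two sums differ by at most $\varepsilon\sum_{n\le L}y_n$ plus a constant.

\section{Aggregate Cost by Dilation}
\label{sec:main}

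\begin{definition}[Layered cost model \cite{khemais}]
\label{def:model}
Given weights $w_1,w_2,\ldots>0$, put
\[
N(L)=\sum_{j=1}^{L}w_j,\qquad
C(L)=\sum_{i=1}^{L}\;\sum_{i<j\le L}w_j,\qquad
\rho(L)=\frac{L\,N(L)}{C(L)}\quad(L\ge2).
\]
Let $\rev(L)$ be the same ratio for the reversed list $w_L,\dots,w_1$.
\end{definition}

Here $N(L)$ is the cost of a full evaluation and $C(L)$ is the cost of a sweep with one site per layer. With $S$ sites per layer, as in \cite{khemais}, the factor $S$ cancels from the ratio.

\begin{theorem}[Aggregate sweep ratio; \cite{khemais} for $q\ge0$]
\label{thm:main}
Let $w_j\sim\ell(j)j^q$, where $\ell$ is slowly varying and $q>-1$. Then, as $L\to\infty$,
\[
\rho(L)\longrightarrow\frac{q+2}{q+1}
\qquad\text{and}\qquad
\rev(L)\longrightarrow q+2 .
\]
\end{theorem}

\begin{proof}
The sweep counts $w_j$ exactly $j-1$ times, and the reversed sweep counts it $L-j$ times. Hence
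\begin{equation}
\label{eq:cost}
C(L)=\sum_{j=1}^{L}(j-1)w_j,\qquad\frac1{\rho(L)}+\frac1{\rev(L)}=1-\frac1L .
\end{equation}
So it suffices to show that every limit point $u$ of $1/\rho(L)\in[0,1]$ equals $(q+1)/(q+2)$.

\medskip
\emph{Step 1: adjacent layers.} Let $d(x,y)=\min\{1,|\log\ell(x)-\log\ell(y)|\}$. By bounded convergence, $\int_0^nd(s,n)\,ds=n\int_0^1d(cn,n)\,dc=o(n)$. Integrating the triangle inequality for $d$ over $s\in(0,n)$ gives
\[
n\,d(n,n+1)\;\le\;\int_0^nd(s,n)\,ds+\int_0^{n+1}d(s,n+1)\,ds\;=\;o(n).
\]
Thus $\ell(n+1)\sim\ell(n)$. Since $\ell(kn)\sim\ell(n)$ by definition,
\begin{equation}
\label{eq:ratios}
w_{n+1}\sim w_n,\qquad w_{kn}\sim k^qw_n\quad\text{for each fixed integer }k\ge1 .
\end{equation}

\emph{Step 2: integer dilations.} Group the layers in blocks of $k$. By \eqref{eq:ratios}, each of the $k$ weights in the $n$-th block is equivalent to $k^qw_n$, so
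\[
\sum_{kn-k<j\le kn}w_j\sim k^{q+1}w_n,\qquad
\sum_{kn-k<j\le kn}(j-1)w_j\sim k^{q+2}(n-1)w_n .
\]
As $2^{q+1}>1$, there is $n_0\ge1$ with $w_{2n-1}+w_{2n}\ge w_n$ for $n>n_0$. Then $\sum_{j>2n_0}w_j\ge\sum_{j>n_0}w_j$, which forces $\sum w_j=\infty$. We may therefore sum both equivalences over $n\le L$:
\begin{equation}
\label{eq:dilation}
N(kL)\sim k^{q+1}N(L),\qquad C(kL)\sim k^{q+2}C(L).
\end{equation}

\emph{Step 3: tangency.} For all positive integers $m$ and $n$, in either order,
\begin{equation}
\label{eq:tangent}
C(n)-C(m)\;\ge\;m\,\bigl(N(n)-N(m)\bigr).
\end{equation}
Indeed, $C(n)-mN(n)=\sum_{j\le n}(j-1-m)w_j$ is least at $n=m$, because the summand is negative exactly when $j\le m$. Fix positive integers $a,b$, take $m=aL$ and $n=bL$, and divide \eqref{eq:tangent} by $a^{q+2}LN(L)$. Along a subsequence on which $C(L)/(LN(L))\to u$, \eqref{eq:dilation} gives
\[
u\,(t^{q+2}-1)\;\ge\;t^{q+1}-1,\qquad t=b/a .
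\]
By continuity this holds for all $t>0$. The two sides are equal at $t=1$, so their derivatives agree there: $u(q+2)=q+1$.
\end{proof}

\begin{remark}[Where the constants come from]
The numbers $q+2$ and $q+1$ are the exponents with which the sweep cost and the total weight scale in \eqref{eq:dilation}. By \eqref{eq:cost}, the limits for the two orientations are conjugate exponents, so they coincide exactly when both are $2$.
\end{remark}

The model in \cite{khemais} allows a bounded remainder at each site. Its reversed profile can also be read as a triangular array, with weights depending on $L$. Neither affects the result.

\begin{corollary}[Remainders and depth-dependent weights]
\label{cor:remainders}
Both limits in Theorem~\ref{thm:main} persist if the cost of each site is changed by a uniformly bounded amount. They also persist if, in addition, $w_j$ is replaced at depth $L$ by $w_{L,j}>0$, where $w_{L,j}/w_j\to1$ as $j\to\infty$ uniformly in $L\ge j$, and $\sup_Lw_{L,j}<\infty$ for each $j$.
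\end{corollary}

\begin{proof}
Since $N(L)\to\infty$, we have $\sum_{j\le L}|w_{L,j}-w_j|=o(N(L))$. So the total weight changes by $o(N(L))$, and the sweep cost in either orientation changes by $o(LN(L))+O(L)=o(LN(L))$. Hence $1/\rho$ and $1/\rev$, whose limits are positive, change by $o(1)$.
\end{proof}

\begin{remark}[Slowly varying sequences]
One may instead take $\ell$ to be a positive sequence with $\ell(\lfloor cn\rfloor)\sim\ell(n)$ for each $c>0$. Step~1 then needs no integral, by a known device (see Weissman \cite{weissman}). For $m=\lfloor n\sqrt2\rfloor$ we have $\lfloor m/\sqrt2\rfloor=n-1$, so $\ell(n-1)\sim\ell(m)\sim\ell(n)$. Steps~2 and~3 are unchanged.
\end{remark}

\section{Scope of the Argument: What It Avoids and What It Needs}
\label{sec:scope}

Steps~2 and~3 use nothing about the positive weights except \eqref{eq:ratios}. That condition is too weak to imply Karamata's estimate.

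\begin{proposition}[The limits can hold without Karamata's estimate]
\label{prop:weaker}
There are weights $w_n\in[1,3]$ that satisfy \eqref{eq:ratios} with $q=0$, so that $\rho(L)\to2$ and $\rev(L)\to2$, but for which \eqref{eq:karamata} fails.
\end{proposition}

\begin{proof}
For each integer $r\ge1$, Dirichlet's simultaneous approximation theorem gives $T_r\ge r$ such that $T_r\log k$ is within $1/r$ of $2\pi\mathbb Z$ for $k=1,\dots,r$. Choose increasing integers $n_r\ge rT_re^r$ so that the intervals $J_r=[n_re^{-r},n_re^r]$ are disjoint and $\min J_{r+1}/\max J_r\to\infty$. Put
\[
f(x)=2+\Bigl(1-\frac{|\log(x/n_r)|}{r}\Bigr)\cos\bigl(T_r\log(x/n_r)\bigr)\qquad(x\in J_r),
\]
put $f=2$ elsewhere, and let $w_n=f(n)$.

The function $f$ is continuous and $(2/r)$-Lipschitz on $J_r$, so $w_{n+1}-w_n\to0$. For fixed $k$ and large $x$, the interval $[x,kx]$ meets at most one $J_r$. If it meets none then $f(kx)=f(x)$, and otherwise $|f(kx)-f(x)|\le(1+\log k)/r$. This proves \eqref{eq:ratios}.

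Now let $m_r=\lceil n_re^{\pi/T_r}\rceil$. Then $m_r\sim n_r$, so $N(m_r)\sim N(n_r)$. But $w_{n_r}=3$ and $w_{m_r}\to1$, so $N(L)\sim Lw_L$ cannot hold along both sequences.
\end{proof}

Measurability is part of the usual meaning of slow variation, although \cite{khemais} does not spell it out. We use it only in Step~1, and no proof can dispense with it. The use of a Hamel basis for such examples goes back to \cite{kab}.

\begin{proposition}[Measurability cannot be omitted]
\label{prop:measurable}
If the word ``measurable'' is deleted from Definition~\ref{def:slow}, then Theorem~\ref{thm:main} fails for $q=0$.
\end{proposition}

\begin{proof}
For an additive map $A:\mathbb R\to\mathbb R$, let $\ell(x)=1+|\log x|+|A(\log x)|$ and $w_j=\ell(j)$. Then $\ell(x)\to\infty$ and $|\ell(cx)-\ell(x)|\le|\log c|+|A(\log c)|$, so $\ell(cx)/\ell(x)\to1$. The logarithms of the primes are linearly independent over $\mathbb Q$, so by extending them to a Hamel basis we may prescribe $A(\log p)$ freely at each prime $p$. As $N(p-1)$ depends only on the values at smaller primes, we may set $A(\log p)=pN(p-1)$ recursively. Along the primes we then have $w_p/N(p)\to1$, and \eqref{eq:cost} gives $\rho(p)\to1$, whereas the theorem asserts the limit $2$.
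\end{proof}

\section{Exact Checks}
\label{sec:checks}

For $w_j=j^q$ with $q=0,1,2$, the usual formulas for power sums give both ratios at every depth (Table~\ref{tab:exact}). Each row satisfies \eqref{eq:cost} and has the limits stated in Theorem~\ref{thm:main}. Measurements on a reactive engine are reported in experiment E4 of \cite{khemais}.

\begin{table}[htbp]
\centering
\caption{Exact sweep ratios for $w_j=j^q$.}
\label{tab:exact}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c c c c}
\toprule
$q$ & $\rho(L)$ & $\rev(L)$ & Limits \\
\midrule
$0$ & $\dfrac{2L}{L-1}$ & $\dfrac{2L}{L-1}$ & $2$ and $2$ \\
$1$ & $\dfrac{3L}{2(L-1)}$ & $\dfrac{3L}{L-1}$ & $3/2$ and $3$ \\
$2$ & $\dfrac{2L(2L+1)}{(L-1)(3L+2)}$ & $\dfrac{4L+2}{L-1}$ & $4/3$ and $4$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations}

Like the original, the proof gives no rate of convergence and takes the layered cost model as given. The range $-1<q<0$ also follows from Karamata's theorem, so we claim no new limit there. The results of \cite{khemais} on sequential grafting and backpropagation are proved independently of the aggregate theorem and are not treated here.

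\section{Conclusion}

The limiting speedup of a sweep can be found without estimating either the sweep cost or the total weight. Once adjacent weights are known to be equivalent, grouping layers into blocks shows how the two sums scale with depth. Inequality \eqref{eq:tangent} then identifies the speedup as the quotient of the two exponents, and identity \eqref{eq:cost} gives the reversed case.

\end{document}
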